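\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}

\title{Lion and Man Game without the Betweenness Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lion pursues Man in a geodesic space. Their top speeds are equal, and Lion wins if he can come within any prescribed positive distance of Man. Yufereva proved that Lion wins if the space is compact and has the betweenness property. We replace this sufficient condition by a necessary and sufficient one: Lion wins exactly when every nonexpansive set-valued self-map of the space has approximate fixed points. We deduce that, in a compact space, either of two strictly weaker forms of betweenness is enough. Lion also wins in every compact uniquely geodesic space homeomorphic to a subset of the plane, although simple pursuit may fail there. Planarity cannot be dropped: for every $n$ we construct a finite-dimensional compact uniquely geodesic space in which Man escapes from $n$ lions.
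\end{abstract}

\section{Introduction}

The lion and man game is played by a pursuer and an evader who see each other and have the same top speed. In Rado's original problem the arena is a Euclidean disk. There Man can avoid exact capture, as Besicovitch discovered \cite{Littlewood}, but he cannot keep Lion at a fixed positive distance. We ask in which geodesic spaces Lion can force the distance below every $\varepsilon>0$, and in that case we say that Lion wins.

The standard tool is simple pursuit, in which Lion repeatedly runs towards the point where he last saw Man. Alexander, Bishop and Ghrist \cite{ABG} proved that it succeeds in compact CAT(0) spaces. Bramson, Burdzy and Kendall \cite[Proposition 4.2]{BBK} showed that evasion from a nearby pursuer in a compact CAT(1) space requires an infinite local geodesic. Yufereva \cite{Yuf} removed the curvature assumptions: Lion wins in every compact geodesic space with the betweenness property (Definition~\ref{def:betw}). Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN} extended this, with rates of convergence, to bounded spaces with a uniform betweenness property. For compact spaces their hypothesis is equivalent to Yufereva's \cite[Proposition 2.3]{KLN}.

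Another line of work connects the game with fixed points. Man can escape by following the image of Lion under a suitable map without fixed points; see \cite{Yuf2} for nonexpansive maps and \cite{Barmak} for a topological version. L\'opez-Acedo, Nicolae and Pi\c{a}tek showed that the success of simple pursuit is equivalent to a fixed point property for single-valued maps in two settings: proper uniquely geodesic spaces with the betweenness property \cite{LNP}, and complete Gromov hyperbolic CAT(0) spaces \cite{LNP2}.

Here we allow Lion all strategies and characterize the geodesic spaces in which he wins by a fixed point property for \emph{set-valued} maps (Theorem~\ref{th:main}). A discrete relative of this criterion is Walker's characterization of dismantlable posets by fixed points of relations \cite{Walker}. The criterion gives three geometric conditions for Lion's win in a compact space (Theorem~\ref{th:suff}). Each of the first two is strictly weaker than betweenness, so each strictly extends the main theorem of \cite{Yuf}. The third covers all planar uniquely geodesic spaces. One might then expect uniqueness of geodesics to suffice in any dimension. Theorem~\ref{th:escape} shows that it does not, however many lions take part. Compact geodesic spaces that defeat every finite number of pursuers were constructed by Georgakopoulos \cite{Geo}, in answer to Mohar \cite{Mohar}; the new feature of ours is that geodesics are unique. We obtain no explicit capture times.

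Section~\ref{sec:ex} contains examples, and Section~\ref{sec:prelim} collects facts on geodesics and set-valued maps. The rules, Lion's strategy and the results are stated in Section~\ref{sec:statement}. Sections~\ref{sec:p1}--\ref{sec:p3} prove the three theorems.

\section{Simple Examples}\label{sec:ex}

None of the following spaces has the betweenness property.

\paragraph{Example 1.} On a circle Man escapes by staying opposite Lion. He uses the antipodal map, which is nonexpansive and has no fixed point.

\paragraph{Example 2.} Let $K$ be the lateral surface of a finite right circular cone, with its intrinsic metric. Some local geodesics passing near the apex are not shortest, so betweenness fails. However, a local geodesic cannot pass through the apex and unrolls to a straight line, so it cannot be infinitely long. Lion wins by Theorem~\ref{th:suff}(a); see Remark~\ref{rem:simple}.

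\paragraph{Example 3.} Let $K=[0,1]^2$ with the $\ell_1$ metric. The four corners, in cyclic order, violate betweenness. Lion wins by Theorem~\ref{th:suff}(b), as he does in any compact convex subset of a normed space; see Remark~\ref{rem:weaker}.

\paragraph{Example 4.} Give the closed unit disk the length element $|dr|+(r+r^2)|d\theta|$, a variant of the Karlsruhe metric. Let $r_1,r_2>0$ and $0<\theta\le\pi$. A path from $(r_1,0)$ to $(r_2,\theta)$ with least radius $m$ has length at least
\[
r_1+r_2-2m+(m+m^2)\theta .
\]
Equality holds only for a radial segment followed by an arc of radius $m$ and angle $\theta$ and then by another radial segment. The bound is strictly convex in $m$, and it is least at $m=0$ if $\theta\ge2$. Hence geodesics are unique. If $r_1=r_2=1$ and $\theta\le2/3$, the bound is least at $m=1$. So simple pursuit with a small step fails: Man runs round the boundary and Lion follows at a constant distance. Nevertheless Lion wins, by Theorem~\ref{th:suff}(c).

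\section{Geodesic Segments and Set-Valued Maps}\label{sec:prelim}

A \emph{geodesic} is an isometric map of a compact interval. Throughout, $(K,d)$ is a nonempty geodesic space, that is, any two points are joined by a geodesic. Closed balls are denoted by $B(x,r)$. A point $y$ lies \emph{between} $x$ and $z$ if $d(x,y)+d(y,z)=d(x,z)$, and it is a \emph{midpoint} of $x$ and $z$ if also $d(x,y)=d(y,z)$.

\begin{definition}\label{def:betw}
$K$ has the \emph{betweenness property} if, whenever $A,B,C,D$ are pairwise distinct, $B$ lies between $A$ and $C$, and $C$ lies between $B$ and $D$, both $B$ and $C$ lie between $A$ and $D$.
\end{definition}

\begin{definition}
A \emph{progression} is an infinite sequence $p_0,p_1,\dots$ such that $p_0\ne p_1$ and each $p_{i+1}$ is a midpoint of $p_i$ and $p_{i+2}$. A midpoint $B$ of an ordered pair $(A,C)$ is \emph{straight} if, for every $D$ such that $C$ lies between $B$ and $D$, the point $C$ also lies between $A$ and $D$.
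\end{definition}

\begin{remark}\label{rem:weaker}
Under the betweenness property every midpoint is straight. Moreover, a progression with step $r=d(p_0,p_1)$ then satisfies $d(p_0,p_i)=ir$, by induction using the quadruples $p_0,p_{i-1},p_i,p_{i+1}$. So a compact space with this property contains no progression.

In a convex subset of a normed space, $B=(A+C)/2$ is straight. Indeed, if $C$ lies between $B$ and $D$, then $d(A,D)\ge2d(B,D)-d(C,D)=d(A,C)+d(C,D)$.
\end{remark}

\begin{remark}\label{rem:simple}
Join consecutive points of a progression with step $r$ by geodesics. This gives a curve $c\colon[0,\infty)\to K$ all of whose subarcs of length $r$ are geodesics. If Lion is at $c(t)$ and Man is at $c(t+r)$, then Lion performs simple pursuit, with any step smaller than $r$, and never gains. Thus the absence of progressions is necessary for all simple pursuits to succeed, which is what the approach of \cite{Yuf,KLN} establishes.
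\end{remark}

\begin{definition}
A \emph{nonexpansive set-valued map} $F$ assigns a nonempty closed set $F(x)\subset K$ to each $x\in K$, in such a way that
\[
d\bigl(y,F(x')\bigr)\le d(x,x')\qquad\text{for all }x,x'\in K,\ y\in F(x).
\]
We put $\delta(F)=\inf_x d(x,F(x))$. A \emph{fixed point} of $F$ is a point $x\in F(x)$.
\end{definition}

The function $d(x,F(x))$ is $2$-Lipschitz. Hence in a compact space there is a \emph{minimal pair}: a pair $(x,y)$ with $y\in F(x)$ and $d(x,y)=\delta(F)$. In particular, $\delta(F)=0$ then means that $F$ has a fixed point.

\begin{lemma}\label{lem:min}
Let $K$ be compact, let $(x,y)$ be a minimal pair, and let $x'$ be any midpoint of $x$ and $y$. Then there is a minimal pair $(x',y')$ such that $y$ is a midpoint of $x'$ and $y'$.
\end{lemma}
\begin{proof}
Choose $y'\in F(x')$ with $d(y,y')\le\delta(F)/2$. Then equality holds throughout the chain $\delta(F)\le d(x',y')\le d(x',y)+d(y,y')\le\delta(F)$.
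\end{proof}

\section{General Statement}\label{sec:statement}

\subsection{Dynamics}

The trajectories $L,M\colon[0,\infty)\to K$ of Lion and Man are $1$-Lipschitz. For given initial positions, a \emph{non-anticipative strategy} of Lion assigns a trajectory $L$ to each $M$ so that, for every $t$, $L|_{[0,t]}$ depends only on $M|_{[0,t]}$. \emph{Lion wins} if, for every $\varepsilon>0$ and all initial positions, he has such a strategy guaranteeing $d(L(t),M(t))<\varepsilon$ at some time $t$.

A \emph{discrete-time strategy} assigns to each position $(x,y)$ of the two players a duration $h>0$ and a target $x'\in B(x,h)$. Lion runs to $x'$ along a geodesic chosen in advance, waits there until the time $h$ has elapsed, and then looks at Man again. These moments of correction must tend to infinity in every play. Such a strategy is non-anticipative. It has \emph{constant step} if $h$ does not depend on the position.

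\subsection{Lion's Strategy}\label{sec:strategy}

We rank the positions, as Nowakowski and Winkler \cite{NW} did for graphs. Fix $\varepsilon>0$ and a set $H\subset(0,\infty)$ of durations containing some $h_0<\varepsilon$. For ordinals $\beta$ define subsets of $K^2$ by
\begin{align*}
A_0&=\{(x,y): d(x,y)<\varepsilon\},\\
A_{\beta+1}&=A_\beta\cup\{(x,y): \{x'\}\times B(y,h)\subset A_\beta\text{ for some }h\in H,\ x'\in B(x,h)\},
\end{align*}
and take unions at limit ordinals. These sets stabilize. Let $W(\varepsilon,H)$ be the complement of their final value.

Suppose that $W(\varepsilon,H)$ is empty. At a position in $A_{\beta+1}\setminus A_\beta$, Lion uses a pair $h,x'$ from the definition of $A_{\beta+1}$. The next position lies in $A_\beta$. Ordinals cannot decrease forever, so $A_0$ is reached after finitely many corrections. At a position $(x,y)\in A_0$, Lion runs towards $y$ for time $h_0$, stopping if he gets there. After time $t\le h_0$ the distance is at most $\max\{d(x,y)-t,0\}+t<\varepsilon$. Hence, once $A_0$ is reached, the distance stays below $\varepsilon$ forever.

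\subsection{Main Results}

\begin{theorem}\label{th:main}
For a geodesic space $K$ the following are equivalent.
\begin{enumerate}
\item[(i)] Lion wins.
\item[(ii)] $\delta(F)=0$ for every nonexpansive set-valued map $F$ on $K$.
\item[(iii)] For every $\varepsilon>0$, Lion has a discrete-time strategy such that, in every play, $d(L(t),M(t))<\varepsilon$ for all $t$ from some moment $T$ on.
\end{enumerate}
If $K$ is compact, then (ii) says that every such $F$ has a fixed point. In this case the strategy in (iii) can be taken with any sufficiently small constant step, and with $T$ independent of the initial positions and of Man's trajectory.
\end{theorem}

\begin{theorem}\label{th:suff}
Lion wins in a compact geodesic space $K$ under any one of the following conditions.
\begin{enumerate}
\item[(a)] $K$ contains no progression.
\item[(b)] Every ordered pair of points has at least one straight midpoint.
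\item[(c)] $K$ is topologically embedded in $\mathbb R^2$, and some boundary point $o$ of $K$ can be joined to each $x\in K$ by a geodesic that depends continuously on $x$.
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:weaker}, both (a) and (b) contain \cite[Theorem 1]{Yuf}. The midpoints in (b) need not depend continuously on the pair. In a compact uniquely geodesic space, geodesics depend continuously on their endpoints \cite[I.3.12]{BH}, so (c) gives the following.

\begin{corollary}
Lion wins in every compact uniquely geodesic space homeomorphic to a subset of the plane.
\end{corollary}

\begin{theorem}\label{th:escape}
For every $n\ge1$ there are a compact uniquely geodesic space $K_n$ of finite topological dimension and a number $\alpha>0$ such that, from suitable initial positions, Man can stay forever at distance at least $\alpha$ from each of $n$ lions.
\end{theorem}

Every continuous self-map of a compact uniquely geodesic space has a fixed point \cite[Theorem 3.5]{LNP}. So Theorem~\ref{th:main} would be false with single-valued maps in (ii).

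\begin{corollary}
There is a compact uniquely geodesic space in which no finite team of lions wins.
\end{corollary}
\begin{proof}
Rescale $K_n$ to diameter $1/n$ and glue all these spaces at one point. The result is compact and uniquely geodesic. Collapsing the other summands gives a $1$-Lipschitz retraction onto $K_n$. Against $n$ lions, Man stays in $K_n$ and evades their images.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:p1}

Clearly (iii) implies (i).

\subsection{From a Map to an Escape}

We show that (i) implies (ii). Suppose that $\delta=\delta(F)>0$. Put $h=\delta/10$ and $t_i=(i+2-2^{-i})h$, so that $(i+1)h\le t_i\le(i+2)h$. Let Man start at some $y_0\in F(L(0))$ and wait there until $t_0$. Fix any non-anticipative strategy of Lion.

Suppose $M$ has been defined on $[0,t_i]$, with $M(t_i)=y_i\in F(L(ih))$. This determines $L((i+1)h)$. Choose $y_{i+1}\in F(L((i+1)h))$ with
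\[
d(y_i,y_{i+1})\le h+2^{-i-1}h=t_{i+1}-t_i,
\]
and let Man go to $y_{i+1}$ during $[t_i,t_{i+1}]$. On this interval $d(M(t),y_i)\le2h$ and $d(L(t),L(ih))\le3h$. Hence $d(L(t),M(t))\ge\delta-5h=\delta/2$. The same bound holds on $[0,t_0]$, so Lion does not win.

\subsection{From an Escape to a Map}

Assume (ii). Consider sets $W\subset K^2\setminus A_0$ with the following property:
\begin{equation}\label{eq:safe}
\text{if }(x,y)\in W,\ h\in H,\ x'\in B(x,h),\text{ then }(x',y')\in W\text{ for some }y'\in B(y,h).
\end{equation}
The set $W(\varepsilon,H)$ has this property, because the sets $A_\beta$ have stabilized.

For $H=(0,\infty)$ every such $W$ is empty. Otherwise the formula $F(x)=\overline{\{y:(x,y)\in W\}}$ would define, by \eqref{eq:safe}, a nonexpansive map with nonempty values and $\delta(F)\ge\varepsilon$. The strategy of Subsection~\ref{sec:strategy} therefore gives (iii).

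\subsection{Constant Step}

Let $K$ be compact and assume (ii). We claim that $W(\varepsilon,\{h\})$ is empty for all small $h$. If not, there are $h_j\to0$ with $W_j=W(\varepsilon,\{h_j\})\ne\emptyset$. Let $W$ be the set of all subsequential limits of sequences $(x_j,y_j)\in W_j$. It is nonempty and disjoint from $A_0$. Given $(x_j,y_j)\in W_j$ and $x'\in K$, apply \eqref{eq:safe} repeatedly along a geodesic from $x_j$ to $x'$. This yields $y_j'$ with $(x',y_j')\in W_j$ and $d(y_j,y_j')\le d(x_j,x')+h_j$. Passing to subsequences, we see that $W$ satisfies \eqref{eq:safe} with $H=(0,\infty)$, which is impossible.

Now fix a small $h<\varepsilon$ and let $H=\{h\}$. The sets $A_k$, $k\in\mathbb N$, are open, by induction. Indeed, suppose $A_k$ is open, $x'\in B(x,h)$ and $\{x'\}\times B(y,h)\subset A_k$. Since $K$ is compact and geodesic, $B(x',r)\times B(y,h+r)\subset A_k$ for some $r>0$. For each $\tilde x\in B(x,r)$ the ball $B(\tilde x,h)$ meets $B(x',r)$. Hence $B(x,r)\times B(y,r)\subset A_{k+1}$.

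A compact subset of $\bigcup_{k\in\mathbb N}A_k$ lies in a single $A_k$. Applied to the sets $\{x'\}\times B(y,h)$, this shows that the construction stabilizes at this union, which therefore equals $K^2$. Applied to $K^2$, it gives $A_k=K^2$ for some $k$. We can take $T=kh$. \qed

\section{Proof of Theorem \ref{th:suff}}\label{sec:p2}

Suppose that Lion does not win. By Theorem~\ref{th:main} there is a nonexpansive set-valued map $F$ with $\delta=\delta(F)>0$. We contradict each condition in turn.

\subsection{Progressions}

Take a minimal pair $(p_0,p_2)$ and a midpoint $p_1$ of it. Lemma~\ref{lem:min} gives a minimal pair $(p_1,p_3)$ with midpoint $p_2$, then a minimal pair $(p_2,p_4)$ with midpoint $p_3$, and so on. The result is a progression, contrary to (a).

\subsection{Straight Midpoints}

This argument is related to the backward induction of Goebel and Kirk \cite{GK} for averaged iterations. Put
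\[
r(x,y)=\max\{d(x,z): y\text{ lies between }x\text{ and }z\}.
\]
Let $(x,y)$ be a minimal pair, let $x'$ be a straight midpoint of it, and take $y'$ from Lemma~\ref{lem:min}. Let $z$ attain $r(x',y')$. Since $y$ lies between $x'$ and $y'$, and $y'$ lies between $x'$ and $z$, the triangle inequality shows that $y$ lies between $x'$ and $z$. As $x'$ is straight, $y$ lies between $x$ and $z$. Therefore
\[
r(x,y)\ge\delta+d(y,z)=\delta/2+d(x',z)=\delta/2+r(x',y').
\]
Under (b) this step can be repeated indefinitely, although $0\le r\le\diam K$.

\subsection{A Moving Fence}

Assume (c), and identify $\mathbb R^2$ with $\mathbb C$. Let $\gamma_x$ be the given geodesic from $o$ to $x$, extended by $\gamma_x(s)=x$ for $s\ge d(o,x)$. The hypothesis means that $\gamma_x(s)$ is continuous in $(x,s)$. In particular $K$ is contractible, so its complement is connected by Alexander duality. Also $K$ is connected and locally connected, and it is not a point because $\delta>0$.

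Hence there is a conformal map $\psi$ of $\{|\zeta|>1\}$ onto $\mathbb C\setminus K$ fixing $\infty$. Since $K$ is locally connected, Carath\'eodory's continuity theorem \cite[Theorem 2.1]{Pom} extends $\psi$ continuously to the unit circle, which it maps onto the boundary of $K$. We may assume $\psi(1)=o$. For $0\le\theta\le2\pi$ put $p(\theta)=\psi(e^{i\theta})$, and let $\Gamma_\theta$ be the image of $\gamma_{p(\theta)}$.

\begin{lemma}\label{lem:fence}
Let $y\colon[0,2\pi]\to K$ be continuous. Then $y(\theta)\in\Gamma_\theta$ for some $\theta$.
\end{lemma}
\begin{proof}
Consider the path that goes radially from $1$ to $2$, counterclockwise through the angle $\theta$ to $2e^{i\theta}$, and radially to $e^{i\theta}$. Take its image under $\psi$ and return to $o$ along $\Gamma_\theta$. This loop depends continuously on $\theta$ and meets $K$ only in $\Gamma_\theta$. If the lemma failed, its winding number about $y(\theta)$ would be defined and constant. But this number is $0$ for $\theta=0$ and $1$ for $\theta=2\pi$.
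\end{proof}

A pursuer can guard a geodesic by staying at the evader's shadow on it \cite{AF}. We contract the shadow slightly, which leaves some speed for moving the geodesic, and then iterate as in Nadler's theorem \cite{Nadler}. Put $\eta=\delta/5$, choose $\lambda\in(0,1)$ with $(1-\lambda)\diam K\le\eta$, and define
\[
g_\theta(y)=\gamma_{p(\theta)}\bigl(\lambda\, d(o,y)\bigr).
\]
Each $g_\theta$ is $\lambda$-Lipschitz, $g_0\equiv o$, and $d(g_\theta(y),y)\le\eta$ for $y\in\Gamma_\theta$. By uniform continuity there are $0=\theta_0<\dots<\theta_m=2\pi$ such that
\[
d\bigl(g_{\theta_i}(y),g_\theta(y)\bigr)\le(1-\lambda)\eta\qquad\text{for }y\in K,\ \theta\in[\theta_i,\theta_{i+1}].
\]
Start with $x_0=o$ and $y_0\in F(o)$. For $0\le i<m$ put $x_{i+1}=g_{\theta_i}(y_i)$, and choose $y_{i+1}\in F(x_{i+1})$ with $d(y_i,y_{i+1})\le d(x_i,x_{i+1})$. Then $x_1=x_0$ and
\[
d(x_{i+1},x_{i+2})\le(1-\lambda)\eta+\lambda\, d(x_i,x_{i+1}).
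\]
So all steps of both sequences are at most $\eta$.

Let $y(\theta)$ run along a geodesic from $y_i$ to $y_{i+1}$ as $\theta$ runs over $[\theta_i,\theta_{i+1}]$. By Lemma~\ref{lem:fence}, $y=y(\theta)$ lies in $\Gamma_\theta$ for some $i$ and some $\theta\in[\theta_i,\theta_{i+1}]$. Hence
\[
\delta\le d(x_{i+1},y_{i+1})\le d\bigl(g_{\theta_i}(y_i),g_\theta(y_i)\bigr)+d\bigl(g_\theta(y_i),g_\theta(y)\bigr)+d\bigl(g_\theta(y),y\bigr)+d(y,y_{i+1})\le4\eta,
\]
a contradiction. \qed

\section{Proof of Theorem \ref{th:escape}}\label{sec:p3}

Man will run on a branching track in a CAT(0) cone. We add coordinates $u$ and impose constraints, so that cutting a corner of the track forces a change of $u$. A lion does not know which branch Man will take, and so he pays at every corner he cuts. A geodesic is planned in advance, and it prepares for $k$ corners at a cost of order only $\sqrt k$. This is small enough to keep geodesics unique. The gap between $k$ and $\sqrt k$ is borrowed from the lower bound for chasing convex bodies \cite{FL}.

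\subsection{The Space}

Fix $n$. The number $R$ will be sufficiently large in terms of $n$, and the constants in $O(\cdot)$ depend only on $n$. Put
\[
\alpha=\arcsin\frac1R,\qquad \rho=\frac1{8n},\qquad \kappa=\frac{50\alpha}{\rho^2},\qquad \mu=R^{-2/3},\qquad J=\{1,\dots,2n+1\}.
\]
Finite regular graphs of any degree at least $3$ and arbitrarily large girth exist \cite{ES}. Take a connected one, $G$, of degree $(n+1)\binom{2n+1}{n}$ and girth at least $8/\alpha$. Give each edge length $2\alpha$. Every cycle then has length at least $16$, so a non-backtracking path of length less than $8$ is the unique shortest path between its ends. At each vertex $v$, label the incident edges $e$ by $n$-element sets $J(v,e)\subset J$, using each such set exactly $n+1$ times.

Let $(Z,d_0)$ be the closed ball of radius $R+1$ about the apex $o$ of the Euclidean cone over $G$. It is a compact CAT(0) space \cite[II.3.14]{BH}. It consists of flat sectors of angle $2\alpha$, one for each edge, glued along radii $\ell_v$, one for each vertex. Write $|z|=d_0(o,z)$, and let $\xi(z)\in G$ be the direction of $z\neq o$. A geodesic that misses $o$ projects under $\xi$ to a path of length less than $\pi$ \cite[I.5.10]{BH}.

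We use convexity of the metric $d_0$ and two standard inequalities of CAT(0) spaces; see \cite[Section 2.1]{KS}. If $x_s$ and $y_s$, $0\le s\le1$, are affinely parametrized geodesics and $p$ is a point, then
\begin{align}
d_0(p,x_s)^2&\le(1-s)d_0(p,x_0)^2+s\,d_0(p,x_1)^2-s(1-s)d_0(x_0,x_1)^2,\label{eq:cn}\\
d_0(x_{1/2},y_{1/2})^2&\le\tfrac12d_0(x_0,y_0)^2+\tfrac12d_0(x_1,y_1)^2-\tfrac14\bigl(d_0(x_0,x_1)-d_0(y_0,y_1)\bigr)^2.\label{eq:quad}
\end{align}

Let $S_e$ be the part of the bisector of the sector of $e$ on which $R-10\le|z|\le R$, and let $p_e$ be its outer end. The point $p_e$ is at distance $1$ from both sides of the sector, and $S_e$ is at distance $1-10/R>3/4$ from them. Let $N_e$ be the closed $\frac12$-neighbourhood of $S_e$, and put
\[
b_e(z)=\kappa\bigl(\rho^2-\min\{d_0(z,S_e)^2,\tfrac14\}\bigr).
\]
Outside $N_e$ this function takes its least value $\kappa(\rho^2-\frac14)$.

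Let $U$ be the set of real arrays $u=(u_{v,j})$, indexed by vertices $v$ and by $j\in J$, that have Euclidean norm $\|u\|\le\mu$ and satisfy $\sum_j u_{v,j}=0$ for each $v$. Give $Y=Z\times U$ the metric
\[
d_Y\bigl((z,u),(z',u')\bigr)=N\bigl(d_0(z,z'),\|u-u'\|\bigr),\qquad N(a,b)=\sqrt{a^2+ab+b^2}.
\]
The norm $N$ is increasing in $a,b\ge0$, and there $a+b/2\le N(a,b)\le a+b$. A Lipschitz curve $(z(t),u(t))$ has metric speed $N(|\dot z|,\|\dot u\|)$ almost everywhere, where $|\dot z|$ is the metric speed of $z$. So its length satisfies
\begin{equation}\label{eq:len}
\len(z,u)\ge\len z+\tfrac12\len u .
\end{equation}
Finally, define
\[
K=K_n=\{(z,u)\in Y:\ u_{v,j}\ge b_e(z)\text{ whenever $v$ is an end of $e$ and }j\in J(v,e)\}.
\]
This set is closed and contains $(o,0)$. Let $d$ be the length metric that $d_Y$ induces on it.

\subsection{Constraints along a Short Path}

We say that an edge $e$ \emph{points from its end $v$ to} $z\in Z$ if $z\ne o$, $0<d_G(v,\xi(z))<4$, and the shortest path from $v$ to $\xi(z)$ starts along $e$. At most one edge points from $v$ to $z$.

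Fix $z,z'\in Z$. Define a convex set $\Lambda$ and a set of edges $E$ by
\[
\Lambda=\{y\in Z: d_0(z,y)+d_0(y,z')\le d_0(z,z')+6\mu\},\qquad E=\{e: N_e\cap\Lambda\ne\emptyset\}.
\]

\begin{lemma}\label{lem:few}
The following statements hold.
\begin{enumerate}
\item Every point of $N_e\cap\Lambda$ is within $20\sqrt R$ of $z$ or of $z'$.
\item Each vertex is an end of at most two edges of $E$.
\item $|E|=O(\sqrt R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $y\in N_e\cap\Lambda$. Put $p=d_0(z,y)$, $q=d_0(y,z')$ and $l=d_0(z,z')$, so that $l\ge p+q-6\mu$. Suppose that $\min\{p,q\}=c\sqrt R$ with $c>20$. Let $m$ divide the geodesic from $z$ to $z'$ in the ratio $p:q$. For large $R$, inequality \eqref{eq:cn} gives
\begin{align*}
d_0(y,m)^2&\le pq\Bigl(1-\frac{l^2}{(p+q)^2}\Bigr)\le\frac{12\mu\, pq}{p+q}\le12\mu c\sqrt R\le c^2,\\
|m|^2&\le(R+1)^2-\frac{pq\,l^2}{(p+q)^2}\le(R+1)^2-\frac{c^2R}2 .
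\end{align*}
Hence $R-11\le|y|\le R+1-c^2/5+c$, which is false for $c>20$.

2. Let $y\in N_e\cap\Lambda$ and let $v$ be an end of $e$. It suffices to show that $e$ points from $v$ to $z$ or to $z'$. Suppose not. Then the geodesic from $y$ to $z$ meets $\ell_v$. Otherwise its projection, preceded by the part of $e$ from $v$ to $\xi(y)$, would be a path of length less than $4$ that leaves $v$ along $e$ and never returns to $v$; so $e$ would point from $v$ to $z$.

Let $a$ be a point where this geodesic meets $\ell_v$, and let $\bar y$ be the foot of the perpendicular from $y$ to $\ell_v$. Since $d_0(y,\bar y)\ge1/4$,
\[
d_0(z,y)\ge d_0(z,a)+\sqrt{d_0(a,\bar y)^2+1/16}\ge\sqrt{d_0(z,\bar y)^2+1/16}.
\]
Thus $d_0(z,y)-d_0(z,\bar y)\ge1/(32\,d_0(z,y))$, and likewise for $z'$. Adding these inequalities and using statement 1, we get
\[
6\mu\ge d_0(z,y)+d_0(y,z')-d_0(z,z')\ge\frac1{640\sqrt R}.
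\]
This is false for large $R$.

3. Discard the at most two edges that contain $\xi(z)$ or $\xi(z')$ in their interior. A remaining edge $e\in E$ cannot point to $z$ from both ends, nor to $z'$ from both ends. By the previous step it points to $z$ from one end and to $z'$ from the other. So it lies on a non-backtracking path of length less than $8$ from $\xi(z)$ to $\xi(z')$, which is the unique shortest path between them. By statement 1, and since $|y|\ge R-11$ on $N_e$, the edge $e$ is within $O(R^{-1/2})$ of an end of this path. Edges have length at least $2/R$, so there are $O(\sqrt R)$ such edges.
\end{proof}

\begin{lemma}\label{lem:slack}
There is $w\in U$ such that $w_{v,j}\ge b_e(y)+\kappa\rho^2$ whenever $y\in\Lambda$, $v$ is an end of $e$, and $j\in J(v,e)$.
\end{lemma}
\begin{proof}
If $v$ is not an end of an edge of $E$, put $w_{v,j}=0$ for all $j$. Otherwise, by Lemma~\ref{lem:few}, the sets $J(v,e)$ with $e\in E$ all miss some $j_0\in J$. Put $w_{v,j_0}=-4n\kappa\rho^2$, and $w_{v,j}=2\kappa\rho^2$ for $j\ne j_0$. For $e\in E$ the required inequality holds because $b_e\le\kappa\rho^2$. For $e\notin E$ it holds because $b_e=\kappa(\rho^2-\frac14)$ on $\Lambda$ and $(4n+2)\rho^2\le\frac14$. Finally, $\|w\|=O(\alpha\sqrt{|E|})=O(R^{-3/4})$, which is less than $\mu$ for large $R$.
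\end{proof}

\begin{lemma}\label{lem:repair}
Let $(z_0,u_0),(z_1,u_1)\in K$ with $z_0,z_1\in\Lambda$, and put $D=d_0(z_0,z_1)$. For $s\in[0,1]$, let $z_s$ be the affinely parametrized geodesic from $z_0$ to $z_1$, and let $u_s=(1-s)u_0+su_1$. Then
\[
\bigl(z_s,(1-\lambda)u_s+\lambda w\bigr)\in K\qquad\text{whenever }\min\{1,16n^2D^2\}\le\lambda\le1 .
\]
If $s\in\{0,1\}$, or if $z_s$ lies in no $N_e$, this holds for all $\lambda\in[0,1]$.
\end{lemma}
\begin{proof}
The space $Z$ is Euclidean near $N_e$. There the function $b_e(y)+\kappa|y|^2$ is convex, because $|y|^2-d_0(y,S_e)^2=\max_{p\in S_e}(2\langle y,p\rangle-|p|^2)$. Outside $N_e$ the function $b_e$ is constant. Hence $b_e(z_s)+\kappa D^2s^2$ is locally convex in $s$, and so it is convex. For $j\in J(v,e)$ it follows that
\[
(u_s)_{v,j}\ge(1-s)b_e(z_0)+s\,b_e(z_1)\ge b_e(z_s)-\kappa D^2/4 .
\]
Since $z_s\in\Lambda$, Lemma~\ref{lem:slack} reduces the claim to $\lambda\rho^2\ge(1-\lambda)D^2/4$, which holds for the stated $\lambda$. In the two special cases $(z_s,u_s)$ and $(z_s,w)$ both belong to $K$, and the constraints are linear in $u$.
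\end{proof}

\subsection{Uniqueness of Geodesics}

\begin{proposition}\label{prop:unique}
The space $(K,d)$ is compact, finite-dimensional and uniquely geodesic.
\end{proposition}
\begin{proof}
Let $P=(z,u)$ and $P'=(z',u')$ lie in $K$, and take $\Lambda$ and $w$ for the pair $z,z'$. Put $\lambda_0=\min\{1,16n^2d_0(z,z')^2\}$. Move from $P$ to $(z,(1-\lambda_0)u+\lambda_0w)$, follow the curve of Lemma~\ref{lem:repair} to $(z',(1-\lambda_0)u'+\lambda_0w)$, and move to $P'$. This path lies in $K$, so
\begin{equation}\label{eq:compare}
d_Y(P,P')\le d(P,P')\le d_Y(P,P')+4\mu\lambda_0\le d_0(z,z')+6\mu .
\end{equation}
In particular $d$ and $d_Y$ induce the same topology on $K$. Thus $K$ is a compact finite-dimensional length space, and hence it is geodesic.

Let $(z_i(t),u_i(t))$, where $i=0,1$ and $0\le t\le T=d(P,P')$, be two geodesics from $P$ to $P'$. Let $m(t)$ be the midpoint of $z_0(t)$ and $z_1(t)$, and put
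\[
\bar u=\frac{u_0+u_1}2,\qquad D=d_0(z_0,z_1),\qquad \Delta=\|u_0-u_1\|,\qquad I=\int_0^T(\dot D^2+\dot\Delta^2)\,dt .
\]
By \eqref{eq:compare} the curves $z_0$ and $z_1$ lie in $\Lambda$, and therefore so does $m$.

\emph{Averaging shortens the path.} Let $a_i,b_i,a,b$ be the speeds of $z_i,u_i,m,\bar u$ respectively. Convexity of the metric and \eqref{eq:quad}, applied in $Z$ and in $U$, give almost everywhere
\[
a+b\le\frac{(a_0+b_0)+(a_1+b_1)}2,\qquad a^2\le\frac{a_0^2+a_1^2}2-\frac{\dot D^2}4,\qquad b^2\le\frac{b_0^2+b_1^2}2-\frac{\dot\Delta^2}4 .
\]
Now $2N(a,b)^2=(a+b)^2+a^2+b^2$ and $N(a_i,b_i)\le1$. Hence $N(a,b)^2\le1-(\dot D^2+\dot\Delta^2)/8$, and the curve $(m,\bar u)$ has length at most $T-I/16$ in $Y$.

\emph{Returning to $K$ costs less than this gain.} Put $\nu(t)=16n^2\min\{D(t)^2,21\sqrt R\,I\}$ and
\[
\lambda(t)=\min\Bigl\{1,\ \max_{[0,t]}\nu,\ \max_{[t,T]}\nu\Bigr\}.
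\]
This Lipschitz function vanishes at $0$ and $T$, and it is first nondecreasing and then nonincreasing. So its total variation is $O(\sqrt R)\,I$.

Suppose that $m(t)$ lies in some $N_e$. By Lemma~\ref{lem:few} it is within $20\sqrt R$ of $z$ or $z'$, say of $z$. Since $d_0(m(t),z')\le T-t$, inequality \eqref{eq:compare} gives $T-6\mu\le20\sqrt R+T-t$, so $t\le21\sqrt R$. As $D(0)=0$, the Cauchy--Schwarz inequality gives $D(t)^2\le21\sqrt R\,I$. The case of $z'$ is symmetric. In both cases $\lambda(t)\ge\min\{1,16n^2D(t)^2\}$.

By Lemma~\ref{lem:repair}, the curve $(m,(1-\lambda)\bar u+\lambda w)$ therefore lies in $K$ at all times, and it joins $P$ to $P'$. Its speed is at most $N(a,b)+2\mu|\dot\lambda|$. Consequently
\[
T\le T-\frac I{16}+O(\mu\sqrt R)\,I=T-\Bigl(\frac1{16}-O(R^{-1/6})\Bigr)I .
\]
For large $R$ this forces $I=0$. Thus $D\equiv\Delta\equiv0$, and the two geodesics coincide.
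\end{proof}

\subsection{The Track}

Let $q_v$ be the point of $\ell_v$ with $|q_v|=R\cos\alpha+\rho$. In the flat sector of an edge $e=vv'$, let $\mathbf a$ and $\mathbf a'$ be the outward unit vectors along $\ell_v$ and $\ell_{v'}$. The \emph{track} of $e$ goes straight from $q_v$ to $p_e+\rho\mathbf a$, then along the short circular arc about $p_e$ to $p_e+\rho\mathbf a'$, and then straight to $q_{v'}$. Its length is
\[
\tau=2+2\alpha\rho .
\]
It stays at distance at least $\rho$ from $S_{e'}$ for every edge $e'$. So, taken with $u=0$, it is a path of length $\tau$ in $K$.

\begin{lemma}\label{lem:cross}
Let $\sigma$ be a rectifiable path from $\ell_v$ to $\ell_{v'}$ in the sector of $e$, contained in $\{|z|>R-10\}$. Put $r=\min\{\rho,d_0(\sigma,S_e)\}$. If $r=0$, then $\len\sigma\ge2-20\alpha$. If $r>0$, then $\len\sigma\ge2+2\alpha r$, and $\sigma$ contains a point with $|z|>R$.
\end{lemma}
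\begin{proof}
If $r=0$, the path meets $S_e$, whose distance from each side is $1-10/R\ge1-10\alpha$.

If $r>0$, the path misses the segment $[o,p_e]$, so it crosses the bisector beyond $p_e$. This segment and the half-lines from $p_e$ in the directions $\mathbf a$ and $\mathbf a'$ cut the sector into three parts. Define a function $f$ as follows. On the part adjacent to $\ell_v$, let $f=d_0(\cdot,\ell_v)$. Between the half-lines, let $f=1+r\varphi$, where $\varphi\in[0,2\alpha]$ is the polar angle at $p_e$ measured from $\mathbf a$. On the third part, let $f=2+2\alpha r-d_0(\cdot,\ell_{v'})$. The formulas agree on the half-lines, and each has gradient of norm at most $1$ at distance at least $r$ from $p_e$. Along $\sigma$ the function $f$ changes from $0$ to $2+2\alpha r$, which proves the bound.
\end{proof}

\subsection{The Escape}

Call a lion at $(z,u)$ \emph{harmless at $v$} if $|z|\le R-4$ or $d_0(z,\ell_v)\ge\alpha$. Such a lion is at distance at least $\alpha$ from $(q_v,0)$. Man starts at some $(q_v,0)$. All the lions start at $(o,0)$, where they are harmless.

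Man plays in rounds of duration $\tau$. Suppose that a round begins with Man at $(q_v,0)$ and all the lions harmless at $v$. For each lion, choose $j\in J$ with $u_{v,j}\le0$; this is possible because $\sum_ju_{v,j}=0$. At least $n+1$ edges at $v$ have labels containing all the chosen indices, and at most $n$ edges point from $v$ to the $Z$-coordinate of a lion. Man takes an edge $e=vv'$ of the first kind that is not of the second kind, and runs along its track to $(q_{v'},0)$.

\begin{proposition}\label{prop:round}
However the lions move, they are harmless at $v'$ at the end of the round.
\end{proposition}
\begin{proof}
Let $(z(t),u(t))$, $0\le t\le\tau$, be the path of a lion, and let $j\in J(v,e)$ be the index chosen for him. Put $h_0=d_0(z(0),\ell_v)$ and $h_1=d_0(z(\tau),\ell_{v'})$. Suppose that $|z(\tau)|>R-4$ and $h_1<\alpha$.

Prolong $z(\cdot)$ by a shortest segment to $\ell_{v'}$. The prolonged path has length less than $3$, so it lies in $\{|z|>R-7\}$. Its projection to $G$ therefore has length less than $1$, and it ends at $v'$. Thus the projection stays in the ball of radius $2$ about $v$, which is a tree. Since $e$ does not point from $v$ to $z(0)$, the projection must traverse $e$ from $v$ to $v'$. So the prolonged path contains a subpath $\sigma$ as in Lemma~\ref{lem:cross}, and the part before $\sigma$ has length at least $h_0$.

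Let $r$ be as in that lemma. If $r<\rho$, then the point of $\sigma$ nearest to $S_e$ is visited by the lion himself, because the added segment stays within $\alpha$ of $\ell_{v'}$. At that moment $u_{v,j}\ge\kappa(\rho^2-r^2)$, whereas $u_{v,j}(0)\le0$. So $\len u\ge\kappa(\rho^2-r^2)$, and this is trivially true also for $r=\rho$. By \eqref{eq:len},
\[
2+2\alpha\rho+h_1\ge h_0+\len\sigma+\frac\kappa2(\rho^2-r^2).
\]
If $r=0$, this gives $h_1\ge25\alpha-20\alpha-2\alpha\rho>\alpha$. If $r>0$, the path contains a point with $|z|>R$, so $|z(0)|>R-3$. The lion was harmless at $v$, hence $h_0\ge\alpha$, and
\[
h_1\ge h_0+(\rho-r)\Bigl(\frac{\kappa\rho}2-2\alpha\Bigr)\ge\alpha .
\]
Both cases contradict $h_1<\alpha$.
\end{proof}

Thus Man can go on forever. If a lion came closer than $\alpha$ to him during a round, that lion could spend the rest of the round running towards $(q_{v'},0)$ and finish closer than $\alpha$ to this point. Proposition~\ref{prop:round} excludes this. So all the lions remain at distance at least $\alpha$ from Man at all times. Together with Proposition~\ref{prop:unique}, this proves Theorem~\ref{th:escape}. \qed

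\end{document}
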